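\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate,indentfirst,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{axiom}{\sc Axiom}
\newtheorem{defn}{\sc Definition}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{cor}{\sc Corollary}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\supp}{supp}

\title{{\bf Revealed Bayesian Persuasion by Pooling Menus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Given choices that pass the revealed preference test for Bayesian
persuasion, which sender explains them? I show that one can add up the
data across menus, and take as the sender's utility the sum of the
feasibility constraints that bind at the total. This gives a short,
self-contained proof of the characterization of \citet{Mensch} for finitely
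many states and finitely many finite menus, with no concavification and no
dual program. In two boundary cases, the key axiom is read according to its
verbal description, since its printed formulas would make the
characterization false.
\end{abstract}

\pagebreak

\section{Introduction}

In the model of \citet{KG}, a sender commits to a signal in order to steer
the action of a decision maker (DM). \citet{Mensch} determines what this
model implies for choice data when the sender's preferences are unknown. In
this paper, I give a simpler proof of his main theorem.

The setting has finitely many states and finitely many finite menus. An
analyst knows the prior and the DM's payoffs, and sees how often each action
is taken in each state from each menu. She looks for one sender utility that
makes the data optimal in all menus, and strictly better than silence
wherever information is conveyed. The theorem says that such a utility
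exists exactly when two axioms hold. ``No Improving Action Switches'' (NIAS)
requires the DM to respond optimally to what she learns. ``No Balanced
Prior/Outer Point Signals'' (NBPS) forbids rearrangements of the data that
preserve the overall frequencies of actions and states, but sometimes leave
the DM at her prior in a menu where she was given information.\footnote{I
follow Mensch's verbal account of NBPS. It differs from his formulas in two
boundary cases, both concerning the prior; see Remark 1 and Section 7.1.}

The proof treats the whole dataset as a single observation. Add up the joint
distributions of actions and states over all menus. The feasible totals are
described by finitely many linear inequalities. Let the sender's utility be
the sum of those that bind at the observed total. The data are then optimal
by construction. If silence in some menu were optimal too, it would leave
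all of these inequalities binding. One could then move a little past the
data, in the direction away from silence. The data would thus be a mixture
that gives silence positive weight, which is what NBPS forbids.

The original argument proves necessity through the supporting hyperplanes of
the sender's concavified payoff. For sufficiency, it encodes NBPS in a
matrix, applies Farkas' lemma to solve jointly for a utility and one
hyperplane per menu, and passes from outer points to all signals by a result
of \citet{LM}. The present argument has no hyperplanes to solve for and no
matrix to dualize, and it obtains a weakly rationalizing utility from NIAS
alone. It rests on two elementary lemmas, each proved here in a few lines,
and quotes no outside result. It also shows that the weights and reweighted
data in NBPS are redundant (Corollary \ref{pooled}), and it carries over to
state-independent sender preferences (Theorem \ref{transparent}).

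\section{Related Literature}

Theorems \ref{main} and \ref{transparent} and the axiom NBPS are due to
\citet{Mensch}, whose proofs are the only earlier ones I know. His work
belongs to the tradition of \citet{Afriat}, as developed for state-dependent
stochastic choice by \citet{CM}, who introduced NIAS, and by \citet{CD} and
\citet{Denti}. In proving necessity, I keep Mensch's perturbation of the
data. I then finish with a direct improvement for the sender, of the kind he
describes informally in his Example 4.

The description of feasible outcomes by obedience constraints is that of
\citet{BM}, and the splitting of posteriors into extreme points is that of
\citet{LM}. \citet{DELZ} use the inequalities describing a Minkowski sum to
test whether a distribution of actions is consistent with information. Their
sum is over actions and describes a set of priors, whereas mine is over
menus and produces a sender.

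The geometric ideas are classical. Adding the constraints that bind at a
point is the textbook way to expose the smallest face of a polytope
containing it \citep{Ziegler}. Recovering an objective from binding
constraints is standard in inverse optimization \citep{AO}, and
\citet{McLennan} uses related polyhedral arguments to construct utilities
that support a random assignment. Lemma \ref{elim} is Fourier--Motzkin
elimination, from which Farkas' lemma can also be derived \citep{Kuhn}. My
contribution is the observation that, once the menus are pooled, these
elementary steps give the whole theorem.

\section{Preliminaries}

Let $\Omega$ be a finite set of states, with prior $p_0$. Let $\mathcal A$
be a finite collection of finite nonempty menus, and let $X$ be their
union.\footnote{The proof in \citet{Mensch} also takes $\mathcal A$ to be
finite, as it indexes the rows and columns of a matrix.} The DM's utility
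$v$ and the sender's utility $u$ are vectors in $\mathbb R^{X\times\Omega}$.
Write $v(a,p)=\sum_\omega v(a,\omega)p(\omega)$, and likewise for $u$. The
beliefs at which $a$ is optimal in $A$ form the set
\[
C_{A,a}\coloneqq\{p\in\Delta(\Omega): v(a,p)\ge v(b,p)\ \ \forall b\in A\}.
\]

A \emph{signal} for $A$ is a finitely supported distribution $\pi$ on
$A\times\Delta(\Omega)$. Its \emph{outcome}
$J\pi\in\mathbb R^{X\times\Omega}$ is the joint distribution of action and
state,
\[
J\pi(a,\omega)\coloneqq\sum_p \pi(a,p)\,p(\omega),
\]
and it pays the sender $u\cdot J\pi$. The signal is \emph{feasible} if it is
obedient, meaning that $p\in C_{A,a}$ whenever $\pi(a,p)>0$, and
Bayes-plausible, meaning that $\sum_a J\pi(a,\cdot)=p_0$. If
$p_0\in C_{A,b}$, the point mass $\delta_{(b,p_0)}$ is feasible; I call it
\emph{silence}.

A \emph{state-dependent stochastic choice (SDSC) dataset} gives a map
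$\sigma_A:\Omega\to\Delta(A)$ for each $A\in\mathcal A$. Put
$q_A^*(a,\omega)=\sigma_A(a\vert\omega)p_0(\omega)$ and
$\sigma_A(a)=\sum_\omega q_A^*(a,\omega)$. An action with $\sigma_A(a)>0$
has \emph{revealed posterior} $p_{A,a}=q_A^*(a,\cdot)/\sigma_A(a)$. The
\emph{revealed signal} $\pi_A^*$ places mass $\sigma_A(a)$ on $(a,p_{A,a})$
for each such action. It is Bayes-plausible, and $J\pi_A^*=q_A^*$. Call $A$
\emph{informative} if some revealed posterior differs from $p_0$.

\begin{defn}\label{consistent}
The dataset is \emph{consistent with nontrivial Bayesian persuasion} if
there is a utility $u$ such that, for every $A\in\mathcal A$:
\begin{enumerate}[(i)]
\item $\pi_A^*$ is feasible, and maximizes $u\cdot J\pi$ over feasible
signals for $A$;
\item if $A$ is informative, then $u\cdot q_A^*>u(b,p_0)$ for all $b\in A$
with $p_0\in C_{A,b}$.
\end{enumerate}
\end{defn}

Condition (ii) says that the sender strictly prefers the data to silence,
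with the DM's ties broken in his favor. In (i), allowing only one posterior
per action would change nothing, since merging the posteriors attached to an
action preserves both feasibility and the outcome.

\section{Illustrative Example}

\noindent\textbf{Example 1:} Take the judge of \citet{KG}. The prior
probability of guilt is $0.3$, and conviction is optimal when the posterior
is at least $0.5$. An outcome is determined by the probability $s$ that the
defendant is innocent and convicted, and the probability $g$ that he is
guilty and convicted. The feasible outcomes form the triangle
\[
-s\le 0,\qquad s-g\le 0,\qquad g\le 0.3,
\]
and silence is the vertex $(0,0)$.

Suppose the data are $(0.3,0.3)$. The last two constraints bind, and their
left-hand sides add up to $s$. A sender with payoff $s$ finds the data
optimal and strictly better than silence, so the data are rationalized.

Suppose instead that the data are $(0.2,0.2)$. Only the second constraint
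binds, so the recipe gives the payoff $s-g$. The data are again optimal, but
now silence does equally well. Because silence lies on the binding
constraint, the segment from silence to the data can be prolonged within the
triangle:
\[
(0.2,0.2)=\tfrac13(0,0)+\tfrac23(0.3,0.3).
\]
Thus the data can be reproduced by staying silent a third of the time, and
NBPS fails. With several menus, the same reasoning applies to the sum of
their feasible sets.

\section{Rationalization of Bayesian Persuasion}

\subsection{Axiomatization}

\begin{axiom}[NIAS]
$p_{A,a}\in C_{A,a}$ whenever $\sigma_A(a)>0$.
\end{axiom}

Equivalently, every revealed signal is feasible. For the second axiom, let
$\ext$ denote the set of extreme points, and put
\[
P_{A,a}\coloneqq
\begin{cases}
\ext(C_{A,a})\cup\{p_0\}, & A\text{ is informative and }p_0\in C_{A,a},\\
\ext(C_{A,a}), & \text{otherwise.}
\end{cases}
\]
A signal $\pi$ for $A$ is a \emph{prior/outer point (POP)} signal if
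$p\in P_{A,a}$ whenever $\pi(a,p)>0$. POP signals are obedient, but need not
be Bayes-plausible.

\begin{axiom}[NBPS]
There is no finite list $(A_i,\beta_i,\pi_i,\tilde\pi_i)_{i=1}^n$ of menus
$A_i\in\mathcal A$, weights $\beta_i>0$, signals $\pi_i$ with
$\supp\pi_i\subset\supp\pi^*_{A_i}$, and POP signals $\tilde\pi_i$ for
$A_i$, such that
\begin{gather}
\sum_i\beta_i J\pi_i=\sum_i\beta_i J\tilde\pi_i,\label{balance}\\
\sum_a J\pi_i(a,\cdot)=\sum_a J\tilde\pi_i(a,\cdot)\quad\text{for all }i,
\label{mean}\\
\tilde\pi_j(b,p_0)>0\quad\text{for some informative $A_j$ and some }
b\in A_j.\label{prior}
\end{gather}
\end{axiom}

\noindent\textbf{Remark 1:} Conditions (\ref{balance})--(\ref{prior}) are
(10)--(12) of \citet{Mensch}, with zero weights dropped. I have made two
conventions from his prose explicit. Only informative menus count in
(\ref{prior}), and in those menus the prior is available to every action
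that is optimal there, chosen or not. Section 7.1 shows that the theorem is
false without either convention. Neither restricts the dataset. In
particular, I allow a menu to reveal both $p_0$ and other posteriors, a case
that Mensch sets aside.

\subsection{Main Theorem}

\begin{theorem}[\citealp{Mensch}]\label{main}
With $\Omega$ and $\mathcal A$ finite, a SDSC dataset is consistent with
nontrivial Bayesian persuasion if and only if it satisfies NIAS and NBPS, as
stated above.
\end{theorem}

Necessity is a direct perturbation argument. For sufficiency, let $Q_A$ be
the set of $q\in\mathbb R_+^{X\times\Omega}$ that vanish off
$A\times\Omega$ and satisfy
\[
\sum_a q(a,\cdot)=p_0,\qquad
\sum_\omega q(a,\omega)[v(a,\omega)-v(b,\omega)]\ge0\quad\forall a,b\in A.
\]
Define the \emph{pooled data} and the \emph{pooled feasible set} by
\[
q^*\coloneqq\sum_{A\in\mathcal A}q_A^*,\qquad
Q\coloneqq\Big\{\sum_{A\in\mathcal A}q_A:\ q_A\in Q_A\text{ for all }A\Big\}.
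\]

\begin{lemma}\label{split}
The outcome of every feasible signal for $A$ lies in $Q_A$. Every point of
$Q_A$ is the outcome of a feasible POP signal.
\end{lemma}

\begin{lemma}\label{elim}
$Q$ is the solution set of finitely many inequalities $w_k\cdot x\le c_k$.
\end{lemma}

The rationalizing utility is
\begin{equation}\label{utility}
u\coloneqq\sum_{k\in K}w_k,\qquad\text{where }
K\coloneqq\{k: w_k\cdot q^*=c_k\},
\end{equation}
and an empty sum is zero. NIAS makes the data optimal for this sender, and
NBPS makes them strictly better than silence. When the latter fails, the
proof finds a violation of NBPS of a particularly simple form.

\begin{cor}\label{pooled}
Under NIAS, a dataset is inconsistent with nontrivial Bayesian persuasion if
and only if there are feasible POP signals $\tilde\pi_A$, one for each menu,
such that $\sum_A J\tilde\pi_A=q^*$ and $\tilde\pi_B(b,p_0)>0$ for some
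informative $B$ and some $b\in B$.
\end{cor}

\section{Transparent Motives}

A sender has \emph{transparent motives} if $u(a,\omega)$ does not depend on
$\omega$. He then cares only about the action frequencies
$Tq(a)\coloneqq\sum_\omega q(a,\omega)$. Let SI-NBPS be the axiom obtained
from NBPS by applying $T$ to both sides of (\ref{balance}).

\begin{theorem}[\citealp{Mensch}]\label{transparent}
With $\Omega$ and $\mathcal A$ finite, a SDSC dataset is consistent with
nontrivial Bayesian persuasion by a sender with transparent motives if and
only if it satisfies NIAS and SI-NBPS.
\end{theorem}

\section{Discussion and Extensions}

\subsection{The two conventions}

Both examples below use the payoffs from Example 3 of \citet{Mensch}. There
are two states, beliefs are written $p\in[0,1]$, and
\[
v(a,p)=2-3p,\qquad v(b,p)=1,\qquad v(c,p)=3p-1.
\]

\noindent\textbf{Example 2:} Mensch's inequality (12) sums over all menus in
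the list, although his explanation of it counts only those in which the
prior was not a revealed posterior. Let $p_0=\frac13$, and suppose that $b$
is always chosen from the single menu $A=\{a,b\}$. A sender who prefers $b$
rationalizes this. But $p_0$ is an extreme point of $C_{A,b}$, so
$\pi_1=\tilde\pi_1=\delta_{(b,p_0)}$ would violate NBPS if uninformative
menus counted.

\medskip
\noindent\textbf{Example 3:} Mensch's text includes the prior for the
actions that are optimal at it. His formula (9), however, adds it only if
$p_{A,a}\ne p_0$, and his formula (5) sets $p_{A,a}=p_0$ for unchosen
actions. Let $p_0=\frac12$. Suppose that $b$ is always chosen from
$\{a,b\}$ and from $\{b,c\}$, while from $\{a,b,c\}$ the DM chooses $a$ at
$p=0$ and $c$ at $p=1$. NIAS holds. Under the literal formulas no $P_{A,x}$
contains $p_0$, so NBPS holds vacuously. Yet silence must be at least as
good as full disclosure in the first two menus, which gives
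$u(a,0)\le u(b,0)$ and $u(c,1)\le u(b,1)$. Hence the sender's payoff in the
third menu is at most $u(b,\frac12)$, and the dataset is inconsistent.

\subsection{Varying the priors}

The proof never compares the priors of different menus. Theorem \ref{main}
therefore also holds for finitely many observations, each consisting of a
menu and its own prior. One indexes by observations instead of menus, and
reads $p_0$ throughout as the prior of the observation at hand. This is the
extension in Section 8.2 of \citet{Mensch}. I do not treat his separate
characterization for posterior means.

\section{Conclusion}

A sender with one utility function is optimizing in every menu exactly when
he is optimizing over the sum of the menus. For a finite dataset, testing
for persuasion thus reduces to a question about one point in one polytope.
The constraints that bind at that point, added together, either give a
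rationalizing sender or lead to a violation of the axiom.

\pagebreak
\appendix

\begin{center}
\section*{Appendix: Proofs}
\end{center}

\section{Proofs from Section 5}

\subsection{Proof of Lemma \ref{split}}

The first claim follows by summing the obedience inequalities over
posteriors. For the second, take $q\in Q_A$. Each nonzero row $q(a,\cdot)$
equals $m_ap_a$ with $m_a>0$ and $p_a\in C_{A,a}$, and the $m_a$ sum to one.
Write $p_a$ as an average of extreme points of $C_{A,a}$, and divide the
mass $m_a$ among them accordingly. This gives a feasible POP signal with
outcome $q$.

That each $p\in C_{A,a}$ is such an average follows by induction on the
number of defining inequalities that are slack at $p$. If $p$ is not
extreme, it lies strictly inside a segment in the bounded set $C_{A,a}$.
Prolong the segment as far as the set allows. At each endpoint, the
inequalities that bind at $p$ still bind, and so does at least one more.
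Hence both endpoints are averages of extreme points, and so is $p$.
$\square$

\subsection{Proof of Lemma \ref{elim}}

The conditions $x=\sum_Aq_A$ and $q_A\in Q_A$ form a finite system of weak
linear inequalities in $x$ and the $q_A$, each equation counting as two. Let
$t$ be a coordinate of some $q_A$. Every inequality involving $t$ can be
written as $f\le t$ or $t\le g$, with $f$ and $g$ affine in the other
variables. A suitable $t$ exists if and only if $f\le g$ for all such pairs.
Replace the inequalities involving $t$ with these, and repeat until only $x$
remains. $\square$

\subsection{Proof of Theorem \ref{main}: Necessity}

Let $u$ satisfy Definition \ref{consistent}. NIAS is part of (i). Suppose
that some list violates NBPS. For small $\epsilon>0$, each
\[
\rho_i\coloneqq(\pi^*_{A_i}-\epsilon\pi_i)+\epsilon\tilde\pi_i
\]
is a feasible signal: the term in parentheses is nonnegative by the support
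condition, both terms are obedient, and (\ref{mean}) preserves Bayes
plausibility. So $u\cdot J\rho_i\le u\cdot q^*_{A_i}$ for all $i$. By
(\ref{balance}), the two sides have the same $\beta$-weighted sum, so
equality holds for every $i$.

By (\ref{prior}), $\rho_j$ places mass $m>0$ on some $(b,p_0)$, with $A_j$
informative and $p_0\in C_{A_j,b}$. Replace that atom with $m\pi^*_{A_j}$.
The result is feasible, and by (ii) it pays
\[
u\cdot q^*_{A_j}+m\,[\,u\cdot q^*_{A_j}-u(b,p_0)\,]>u\cdot q^*_{A_j}.
\]
This contradicts (i). $\square$

\subsection{Proof of Theorem \ref{main}: Sufficiency}

By NIAS, each $\pi_A^*$ is feasible, so $q_A^*\in Q_A$ and $q^*\in Q$.
Define $u$ by (\ref{utility}). For every $x\in Q$,
\begin{equation}\label{slack}
u\cdot q^*-u\cdot x=\sum_{k\in K}(c_k-w_k\cdot x)\ge0.
\end{equation}
If $\pi$ is feasible for a menu $B$, then $x=q^*-q_B^*+J\pi$ lies in $Q$,
and (\ref{slack}) gives $u\cdot J\pi\le u\cdot q_B^*$. This proves (i).

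Suppose that (ii) fails for an informative menu $B$ and an action $b$ with
$p_0\in C_{B,b}$. Let $\xi_B=\delta_{(b,p_0)}$, a feasible POP signal. By
(i), it pays exactly $u\cdot q_B^*$. For $A\neq B$, take a feasible POP
signal $\xi_A$ with outcome $q_A^*$ (Lemma \ref{split}). Then
$x=\sum_AJ\xi_A\in Q$ makes (\ref{slack}) an equality, so every constraint
in $K$ binds at $x$ as well as at $q^*$. The finitely many other constraints
are slack at $q^*$. Hence, for small $\epsilon>0$,
\[
z\coloneqq q^*+\epsilon(q^*-x)\in Q.
\]
By Lemma \ref{split}, $z=\sum_AJ\zeta_A$ for some feasible POP signals
$\zeta_A$. The feasible POP signals
$\tilde\pi_A\coloneqq(\zeta_A+\epsilon\xi_A)/(1+\epsilon)$ then satisfy
\[
\sum_AJ\tilde\pi_A=\frac{z+\epsilon x}{1+\epsilon}=\sum_AJ\pi_A^*,
\qquad \tilde\pi_B(b,p_0)>0.
\]
These are (\ref{balance}) and (\ref{prior}) for the list
$(A,1,\pi_A^*,\tilde\pi_A)_{A\in\mathcal A}$, and both sides of
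(\ref{mean}) equal $p_0$. This contradicts NBPS. $\square$

\subsection{Proof of Corollary \ref{pooled}}

Such signals violate NBPS, so they make the dataset inconsistent.
Conversely, if the dataset is inconsistent, then (ii) fails for the utility
(\ref{utility}), and the sufficiency proof constructs such signals.
$\square$

\section{Proofs from Section 6}

For necessity in Theorem \ref{transparent}, note that (\ref{balance}) was
used only to equate weighted sums of sender payoffs. If $u$ is
state-independent, it is enough that (\ref{balance}) hold after $T$ is
applied.

For sufficiency, carry out the elimination of Lemma \ref{elim} with the
equation $Tx=T\sum_Aq_A$ in place of $x=\sum_Aq_A$. This describes the set
$Q'=\{x:Tx\in T(Q)\}\supset Q$ by finitely many inequalities that involve
$x$ only through $Tx$. The utility (\ref{utility}) built from them is
therefore state-independent, and (i) follows as before. If (ii) fails, the
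same argument gives $z\in Q'$, so $Tz=T\sum_AJ\zeta_A$ for some feasible POP
signals $\zeta_A$. The same mixtures $\tilde\pi_A$ then satisfy
$T\sum_AJ\tilde\pi_A=Tq^*$, (\ref{mean}), and (\ref{prior}), contradicting
SI-NBPS. $\square$

\end{document}
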